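# Beating ERM Out of Distribution Is Possible, but Harder than NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for out-of-distribution (OOD) generalization replace empirical risk minimization (ERM) with a new training objective, and few improve on it. We study this phenomenon in the model of Zou, Gong & Liu (2026), where the domains share an optimal classifier and each source satisfies a relaxed Bernstein condition. Their optimality result for ERM assumes that the training samples have a common empirical minimizer. We show that without this assumption, statistical and computational optimality separate.

Statistically, ERM can be beaten by a polynomial factor. We determine the minimax rate over VC classes, up to constants, for every number of sources. Computationally, ERM is optimal. Already for linear classifiers and two sources, no polynomial-time learner that fits its training domains improves polynomially on the rate of ERM, unless the polynomial hierarchy collapses. This holds for improper learners *with an NP oracle*, whereas a $\Sigma_2^p$ oracle suffices for the optimal rate. We also prove an unconditional version, sharp up to constants, for learners that minimize exponentially many arbitrary objectives.

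## 1. Introduction

### 1.1. Background

OOD generalization asks for a classifier that is trained on several source domains and performs well on a target domain that supplies no data. A common approach is to design a new training objective, such as a worst-domain risk or a penalty on differences between domains. The DomainBed study (Gulrajani & Lopez-Paz, 2021) found that these methods do not reliably outperform ERM.

Zou et al. (2026) give a learning-theoretic account of this finding. They show that ERM matches the rate of the best single source whenever the source samples have a common empirical risk minimizer. In that case the sources never compete, since ERM on all the data is also ERM on each source. With noisy labels, such a minimizer need not exist. Their lower bound also has a constant of order $1/K$ for $K$ sources, so it leaves the value of additional domains undetermined. Two questions remain.

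> **Fundamental Questions**
> 1. Without a common empirical minimizer, what is the optimal rate, and how does it depend on the number of sources?
> 2. If ERM misses this rate, can a better training objective reach it?

We answer the first question up to constants, and the second in the negative.

### 1.2. Overview of the Main Results

Let $d$ be the VC dimension and $n$ the sample size per source. The exponent $\beta\in[0,1]$ measures label noise, with larger values being more favorable. The transfer exponent $\rho\ge1$ measures how well excess risk on a source controls excess risk on the target. All domains share an optimal classifier, but each may also have others. The formal results allow a different $n_i,\beta_i,\rho_i$ for every source.

ERM is already NP-hard for linear classifiers. To compare learning principles, we therefore give the learner an NP oracle, with which it can exactly minimize any efficiently computable objective.

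**Theorem 1.1** (Informal Version of Theorem 4.4 and Corollary 5.5). *Consider linear classifiers in $\mathbb R^d$ and two sources with noise exponent $\beta\in(0,1)$. An unknown one of them has transfer exponent $\rho$, and $d\le n\le\mathrm{poly}(d)$.*

1. *ERM, which needs only an NP oracle, has target excess risk $O((d/n)^{1/(2\rho)})$.*
2. *A polynomial-time learner with a $\Sigma_2^p$ oracle achieves $\tilde O((d/n)^{1/((2-\beta)\rho)})$.*
3. *For every $\zeta>0$, no polynomial-time learner with an NP oracle achieves $d^{-\zeta}(d/n)^{1/(2\rho)}$, unless the polynomial hierarchy collapses. The learner may output any circuit.*

For $\rho=1$ and $\beta$ near $1$, error $\varepsilon$ is thus attainable from nearly $d/\varepsilon$ examples, while learners with an NP oracle need nearly $d/\varepsilon^2$. The next result uses no complexity assumption.

**Theorem 1.2** (Informal Version of Theorem 4.2). *Suppose that a learner accesses the hypothesis class by minimizing at most $2^{d/2}$ arbitrary, adaptively chosen objectives. For every choice of the parameters, there is a problem on which it either has target excess risk at least a constant times the rate of optimally weighted ERM, or has constant excess risk on one of its training domains.*

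The last result identifies what unrestricted learners can do.

**Theorem 1.3** (Informal Version of Corollary 5.4). *For $K$ sources with common parameters and $n\ge 3d$, the minimax target excess risk over classes of VC dimension $d$ is*

$$\Theta\left(\min\left\{\Big(\frac dn\ln\frac nd\Big)^{\frac1{2-\beta}},\ \sqrt{\frac d{Kn}}\right\}^{1/\rho}\right),$$

*with constants independent of $K$, $n$ and $d$.*

Our **contributions** are as follows:

- We prove that ERM is rate-optimal among learners based on optimization, with no assumption on the empirical minimizers (Theorems 4.2, 4.4 and 5.1).
- We give a parameter-free learner that beats ERM, and locate the cost of doing so at the second level of the polynomial hierarchy (Theorem 5.3 and Corollary 5.5).
- We determine the worst-case minimax rate, including its logarithmic factor and its dependence on $K$ (Theorem 4.6 and Corollary 5.4).

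§ 2 reviews related works and § 3 gives the definitions. Lower bounds appear in § 4 and upper bounds in § 5. § 6 discusses their scope. Complete proofs are in the appendices.

## 2. Related Works

### 2.1. OOD Generalization

Proposed objectives include feature alignment (Sun & Saenko, 2016), invariance penalties (Arjovsky et al., 2019), worst-group risk (Sagawa et al., 2020) and the variance of the domain risks (Krueger et al., 2021). Gouk et al. (2022) show that ERM is statistically minimax in several models with randomly drawn domains. The closest work is Zou et al. (2026), whose model we adopt. Both works explain the strength of ERM by its statistical optimality. In our setting ERM is statistically suboptimal, and the obstacle to improving it is computational.

### 2.2. Transfer Exponent

Hanneke & Kpotufe (2019) introduced the transfer exponent. Under the classical Bernstein condition, which makes each minimizer essentially unique when $\beta>0$, Hanneke & Kpotufe (2022) found the multi-source minimax rate. For common parameters it is $(d/(Kn))^{1/((2-\beta)\rho)}$ up to logarithms. They and Hanneke & Xu (2026) also proved information-theoretic limits on adapting to many sources.

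Fast rates with several minimizers in one domain were studied by Koltchinskii (2006). Theorem 1.3 shows that such rates need not improve when domains are combined.

### 2.3. Computational Barriers

Statistical–computational gaps under worst-case assumptions are known for sparse regression (Zhang et al., 2014), invariant prediction (Gu et al., 2025) and improper PAC learning (Blanc et al., 2025). These rest on the hardness of NP. In a single domain, an NP oracle implements ERM for efficiently represented classes and hence gives nearly optimal sample complexity (see Pitt & Valiant, 1988). Our gap persists in the presence of that oracle.

## 3. Preliminaries

**Notations.** Let $[K]=\{1,\dots,K\}$ and $\mathrm{Log}\,t=\max\{1,\ln t\}$. We set $1/\infty=0$, $0^0=1$, and $t^\infty=0$ for $t\in[0,1)$. For $s\in\{0,1\}^k$ and $z\in\mathbb Z^k$, let $\chi_s(z)=(-1)^{\langle s,z\rangle}$. The symbols $c,c_0,c_1$ denote universal constants.

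**Setups.** Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ have VC dimension at most $d$ and satisfy the usual measurability conditions. For a distribution $D$ and a classifier $f$, write

$$R_D(f)=D(f(X)\ne Y),\qquad \mathcal E_D(f)=R_D(f)-\inf_{h\in\mathcal H}R_D(h).$$

Let $\mathcal H_D$ be the set of minimizers of $R_D$ in $\mathcal H$. The learner receives independent samples of sizes $n_1,\dots,n_K$ from the sources $P_1,\dots,P_K$, and none from the target $Q$. We write $\hat P_i$ and $\hat R_i$ for the empirical distribution and risk of source $i$. Learners may be *improper*, meaning that their output may lie outside $\mathcal H$.

**Definition 3.1** ($\mathcal P$ Class). Let $\boldsymbol\rho\in[1,\infty]^K$, $\boldsymbol\beta\in[0,1]^K$ and $C\ge1$. A tuple $(P_1,\dots,P_K,Q)$ belongs to $\mathcal P(\mathcal H;\boldsymbol\rho,\boldsymbol\beta,C)$ if the following hold.

- *Shared minimizer (RCS):* some $h^*$ lies in $\mathcal H_Q$ and in every $\mathcal H_{P_i}$.
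- *Relaxed Bernstein class condition (RBCC):* for all $i$ and $h\in\mathcal H$,
$$\inf_{h'\in\mathcal H_{P_i}}P_i(h\ne h')\le C\,\mathcal E_{P_i}(h)^{\beta_i}.$$
- *Transfer exponents:* for all $i$ and $h\in\mathcal H$, $\ \mathcal E_Q(h)\le C\,\mathcal E_{P_i}(h)^{1/\rho_i}$.

This is the class of Zou et al. (2026) under their RCS assumption. We impose no noise condition on the target, whose exponent does not enter their rates.

**Definition 3.2** (Two Rates). Let $A_i=\frac d{n_i}\mathrm{Log}\frac{n_i}d$, and define

$$\varepsilon_{\rm best}=\min_{i\in[K]}A_i^{\frac1{(2-\beta_i)\rho_i}},\qquad \varepsilon_{\rm pool}=\sup\Big\{\varepsilon\in[0,1):\sum_{i=1}^Kn_i\varepsilon^{2\rho_i}\le d\Big\}.$$

The first is the rate of the best single source. The second will be the rate of weighted ERM, and it does not depend on $\boldsymbol\beta$. For common parameters and $Kn\ge d$, it equals $(d/(Kn))^{1/(2\rho)}$. Since $\rho_i\ge1$, every $\kappa\in(0,1)$ satisfies

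$$\sum_{i=1}^Kn_i(\kappa\,\varepsilon_{\rm pool})^{2\rho_i}\le\kappa^2d.\tag{1}$$

## 4. Lower Bounds

**Definition 4.1** (Beating ERM). For a learner with output $f$, let $W(\gamma)$ be the event

$$\mathcal E_Q(f)\le\gamma\,\varepsilon_{\rm pool}\qquad\text{and}\qquad\max_{i\in[K]}\mathcal E_{P_i}(f)\le\frac1{32}.$$

The second requirement says that the learner does not abandon a training domain. A learner that knows the best source could discard the others. A parameter-free learner cannot, because the target may equal any of the sources.

### 4.1. Learners That Minimize Objectives

Let $\mathcal X$ be finite. An *objective* is any function $F:\{-1,+1\}^{\mathcal X}\to\mathbb R$. It may encode constraints and need not be efficiently computable. A *$T$-objective learner* knows $\mathcal X$ and all the parameters, and has unlimited computation. It accesses $\mathcal H$ only through at most $T$ adaptive calls, each returning a minimizer over $\mathcal H$ of an objective of its choice. Ties are broken by a fixed order on classifiers.

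**Theorem 4.2** (No Objective Beats ERM). *Let $d\ge3$, $K\ge2$ and $T\le2^{d/2}$, and fix any sample sizes, $\boldsymbol\rho$ and $\boldsymbol\beta$. There is a finite $\mathcal X$ such that, for every $T$-objective learner, some class with $|\mathcal H|\le2^d$ and some tuple in $\mathcal P(\mathcal H;\boldsymbol\rho,\boldsymbol\beta,1)$ satisfy*

$$\mathbb P\big(W(1/32)\big)\le4e^{-d/10}.$$

*Proof Sketch.* The class contains $h^*$ and exponentially many slightly worse hypotheses, which we call decoys. Their empirical risks do not single out $h^*$. For each source, every decoy has a nearby *repair* that is optimal for that source and very bad for another. The repairs give the RBCC with exponent $1$, and $h^*$ is distinguished by having no repair. But deleting two repairs from a class changes the minimizer of an objective only if one of them was that minimizer. See Section A.1. $\square$

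*Remark* 4.3. With two sources, Algorithm 4 of Zou et al. (2026) is a $2$-objective learner, and its constraint keeps the excess risk on the second source small. Take $\boldsymbol\rho=(1,\infty)$, $\boldsymbol\beta=(1,1)$, and $n_1=n_2\gg d\gg1$. Theorem 4.2 then shows that their Theorem 5.9 fails under the RBCC alone. Its proof uses the classical Bernstein condition.

### 4.2. Linear Classifiers and NP Oracles

Let $\mathcal L_d=\{h_{\mathbf w}:\mathbf w\in\mathbb R^d\}$, where $h_{\mathbf w}(\mathbf x)=+1$ if and only if $\langle\mathbf w,\mathbf x\rangle>0$. Its VC dimension is $d$. In computational statements, all inputs lie in $\{-d,\dots,d\}^d$. An *NP-learner* is a randomized polynomial-time algorithm with a SAT oracle. It outputs a classifier as a circuit, which may itself contain SAT gates.

**Theorem 4.4** (Main Theorem). *Fix $\bar\beta\in[0,1)$ and $\zeta>0$. For each $d$, choose any $K\ge2$, any $\boldsymbol\rho$, any $\boldsymbol\beta\in[0,\bar\beta]^K$, and any sample sizes with $\sum_in_i\le\mathrm{poly}(d)$. Suppose that an NP-learner satisfies*

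$$\mathbb P\big(W(d^{-\zeta})\big)\ge1/d$$

*for all large $d$ and all tuples in $\mathcal P(\mathcal L_d;\boldsymbol\rho,\boldsymbol\beta,2)$. Then $\Sigma_2^p\subseteq\mathrm P^{\rm NP}/\mathrm{poly}$, and the polynomial hierarchy collapses to its third level.*

*Remark* 4.5. The learner may receive polynomial-length advice, such as the parameters. The proof also covers $\beta_i=1$ if the constant $C=2$ is replaced by $d^\zeta$.

*Proof Sketch.* We encode a formula $\varphi(g,u)$ in the source distributions. Some coordinates of $\mathbf w$ represent $g$, and the corresponding decoy has a repair exactly when $\varphi(g,\cdot)$ is satisfiable. The shared minimizer therefore solves $\exists g\,\forall u\,\neg\varphi(g,u)$.

To make this solution as good as the repairs, we add a weak periodic signal to the labels. Any classifier that beats ERM must correlate with the signal, and list decoding then recovers the solution. We spread the signal over many independent formulas, so the data for any one of them can be simulated without knowing its solution. See Section A.2. $\square$

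### 4.3. Unrestricted Learners

Let $\beta_0$ be the smallest positive $\beta_i$, with $\beta_0=1$ if there is none.

**Theorem 4.6** (Lower Bound for Every $K$). *For every $d\ge8$, there is a class $\mathcal H$ of VC dimension at most $d$ with the following property. For any $K$, sample sizes, $\boldsymbol\rho$, $\boldsymbol\beta$ and learner, some tuple in $\mathcal P(\mathcal H;\boldsymbol\rho,\boldsymbol\beta,9)$ satisfies*

$$\mathbb P\Big(\mathcal E_Q(f)\ge\frac{\beta_0}{800}\min\{\varepsilon_{\rm best},\varepsilon_{\rm pool}\}\Big)\ge\frac14.$$

*Proof Sketch.* Each source hides its own repair on a random line in a finite plane. No source has enough data to find its line, and the lines of different sources are independent. Only a weak average signal accumulates across sources. See Section A.3. $\square$

## 5. Upper Bounds

The proofs for this section are in Section B. For $\delta\in(0,1/2)$, let $L_\delta=\sqrt{1+\ln(1/\delta)/d}$.

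### 5.1. The Rate of ERM

> **Algorithm 1** Weighted ERM
>
> **Input:** the samples, weights $\lambda_i\ge0$, and a set $\mathcal V\subseteq\mathcal H$ (by default $\mathcal V=\mathcal H$).
>
> **Output:** $\hat h\in\arg\min_{h\in\mathcal V}\sum_i\lambda_in_i\hat R_i(h)$.

**Theorem 5.1.** *Fix a tuple in $\mathcal P(\mathcal H;\boldsymbol\rho,\boldsymbol\beta,C)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\mathcal V$ containing $h^*$.*

1. *If $\lambda_i=\varepsilon_{\rm pool}^{\rho_i}$, read as $1$ when $\varepsilon_{\rm pool}=1$, then $\mathcal E_Q(\hat h)\le cCL_\delta\,\varepsilon_{\rm pool}$.*
2. *If $\lambda_i=n_i^{-1/2}$, then $\mathcal E_Q(\hat h)\le cCL_\delta\sqrt K\,\varepsilon_{\rm pool}$, and $\mathcal E_{P_i}(\hat h)\le cL_\delta\sqrt{Kd/n_i}$ for all $i$.*

The first choice is plain ERM when the transfer exponents are equal. The second needs no distributional parameters and is plain ERM when the sample sizes are equal.

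*Remark* 5.2 (Tightness for Every $K$). Let $\mathcal V$ consist of the hypotheses with empirical excess risk at most $1/64$ on every source. If all $n_i\ge c(d+\ln(K/\delta))$, then with probability $1-\delta$ all empirical risks are accurate to $1/128$. On this event $h^*\in\mathcal V$, and members of $\mathcal V$ have source excess risks at most $1/32$. Hence $K+1$ minimizations achieve $W(cCL_\delta)$ with probability $1-2\delta$. Theorem 4.2 is therefore tight up to a constant, and Theorem 4.4 up to $O(d^\zeta)$.

### 5.2. The Optimal Rate

To beat ERM, we discard every hypothesis that some competitor beats significantly on some source. Significance is measured relative to how often the two disagree, so a nearby repair exposes a decoy quickly.

> **Algorithm 2** ERM over Unbeaten Hypotheses
>
> **Input:** the samples, $\delta$, weights $\lambda_i$, and the constant $c_0$ of Lemma B.1.
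>
> Set $\tilde A_i=A_i+\ln(K/\delta)/n_i$.
>
> Let $\mathcal V$ contain each $h\in\mathcal H$ such that, for all $i\in[K]$ and all $h'\in\mathcal H$,
> $$\hat R_i(h)-\hat R_i(h')\le c_0\sqrt{\hat P_i(h\ne h')\tilde A_i}+c_0\tilde A_i.$$
>
> **Output:** the result of Algorithm 1 on $\mathcal V$, or on $\mathcal H$ if $\mathcal V$ is empty.

**Theorem 5.3.** *For every tuple in $\mathcal P(\mathcal H;\boldsymbol\rho,\boldsymbol\beta,C)$, with probability at least $1-\delta$, we have $h^*\in\mathcal V$ and*

$$\mathcal E_{P_i}(\hat h)\le cC\tilde A_i^{\frac1{2-\beta_i}}\ \text{ for all }i,\qquad \mathcal E_Q(\hat h)\le cC^2\min_{i\in[K]}\tilde A_i^{\frac1{(2-\beta_i)\rho_i}}.$$

*In particular, Algorithm 2 also inherits the guarantees of Theorem 5.1, with probability $1-2\delta$. For $\mathcal H=\mathcal L_d$, it runs in polynomial time with a $\Sigma_2^p$ oracle.*

**Corollary 5.4** (The Minimax Rate). *Let $d\ge8$ and $C\ge9$. In the worst case over classes of VC dimension at most $d$, the smallest target excess risk that can be guaranteed on $\mathcal P(\mathcal H;\boldsymbol\rho,\boldsymbol\beta,C)$ with probability $4/5$ is*

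$$\Theta\big(\min\{\varepsilon_{\rm best},\varepsilon_{\rm pool}\}\big).$$

*The constants depend only on $C$ and $\beta_0$.*

For common parameters, additional sources thus give no worst-case improvement until $K$ reaches $(n/d)^{\beta/(2-\beta)}$, up to logarithms. Beyond that point, plain ERM is minimax optimal.

**Corollary 5.5** (The Gap for Two Sources). *Fix $\beta\in(0,1)$, $\rho\in[1,\infty)$ and $\zeta>0$, and let $d\le n_1=n_2=n\le\mathrm{poly}(d)$. Let $\mathcal G_d$ be the union of $\mathcal P(\mathcal L_d;\boldsymbol\rho,(\beta,\beta),2)$ over $\boldsymbol\rho\in\{(\rho,\infty),(\infty,\rho)\}$. The three statements of Theorem 1.1 hold for guarantees with probability $3/4$ on every tuple in $\mathcal G_d$.*

*Remark* 5.6 (The Empirical RCS Condition). A common empirical minimizer always belongs to $\mathcal V$. When one exists, Algorithm 2 with positive weights returns an ERM solution. The empirical assumption of Zou et al. (2026) thus identifies samples on which the $\Sigma_2^p$ search reduces to a single minimization.

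## 6. Discussion

**The role of multiple minimizers.** Under the classical Bernstein condition, it suffices to compare each hypothesis with one empirical minimizer per source, as in the confidence sets of Hanneke & Kpotufe (2019) and Hanneke & Xu (2026). An NP oracle can do this. Under the RBCC, each decoy may need its own competitor, and the search takes the form $\exists h\,\forall h'$. Our gap is specific to this relaxed condition.

**DomainBed.** Our theorems are worst-case statements, and they do not show that benchmark datasets are hard instances. They do show, under the stated complexity assumption, that no efficiently computable penalty gives a polynomially better guarantee than weighted ERM in this model while fitting every source. Exact min–max training lies outside Theorem 4.4, and Algorithm 2 has that form.

**Open questions.** Theorem 4.6 concerns a worst-case class, and particular classes may gain more from additional sources. We also leave open whether Theorem 4.4 holds at $\beta_i=1$ with a constant $C$.

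## 7. Conclusion

With a shared optimal classifier and the relaxed Bernstein condition, the minimax OOD rate is the better of the best single-source rate and the rate of weighted ERM. Improving on ERM without giving up a training domain is statistically possible. In the worst case it cannot be done by minimizing objectives over the class, and for linear classifiers it is hard even with an NP oracle.

# A. Proofs of the Lower Bounds

**Lemma A.1** (Change of Measure). *If $\Lambda=d\mathbb P/d\mathbb P_0$, then for every event $G$,*

$$\mathbb P(G)^2\le\mathbb P_0(G)\,\mathbb E_0\Lambda^2,\qquad \mathrm{TV}(\mathbb P,\mathbb P_0)\le\tfrac12\sqrt{\mathbb E_0\Lambda^2-1}.$$

*Suppose that some labels are fair coins under $\mathbb P_0$, and that an alternative changes only their means, to $\eta(x)$. Set $\eta=0$ elsewhere. For two such alternatives and $n$ independent examples,*

$$\mathbb E_0[\Lambda_\eta\Lambda_{\eta'}]=(1+\mathbb E_0[\eta\eta'])^n.$$

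*Proof.* The inequalities follow from Cauchy–Schwarz. For the identity, the likelihood ratio of one example is $1+y\eta(x)$, and the terms linear in $y$ have mean zero. $\square$

When a distribution is specified as a mixture, we apply this lemma to examples tagged with their component. The learner does not see the tags.

The next two proofs use two special points $a_0,a_1$. For a classifier $f$, write $J_l=\mathbb 1[f(a_l)=+1]$ and $J=J_0+J_1$. When discussing source $i$, we set $l=i\bmod2$.

## A.1. Proof of Theorem 4.2

Let $k=d-2$ and $\mathcal X=\{0,1\}^k\cup\{a_0,a_1\}$. For $g\in\{0,1\}^k$ and $j\in\{0,1,\bot\}$, let $h_{g,j}$ equal $\chi_g$ on the cube, and let $h_{g,j}(a_{j'})=+1$ exactly when $j'=j$. Let $\bar{\mathcal H}$ contain all these hypotheses, and put

$$\mathcal H_s=\bar{\mathcal H}\setminus\{h_{s,0},h_{s,1}\},\qquad s\in\{0,1\}^k.$$

Set $\varepsilon=\varepsilon_{\rm pool}/8$ and $\mu_i=\varepsilon^{\rho_i}\le1/8$.

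**Construction of the Distributions.** Source $i$ puts mass $\mu_i$ on $(a_l,+1)$ and mass $\frac12-\mu_i$ on $(a_{1-l},-1)$. It spreads mass $\frac12$ uniformly over the cube, with label mean $4\mu_i\chi_s(z)$.

The target puts mass $\varepsilon$ on each of $(a_0,+1)$ and $(a_1,+1)$. It spreads the rest uniformly over the cube, with label mean $2\varepsilon\chi_s(z)/(1-2\varepsilon)$.

**Verification of the Conditions.** Let $\hat f(s)=\mathbb E_z[f(z)\chi_s(z)]$. Computing the risks and subtracting their minima over $\mathcal H_s$ gives

$$\mathcal E_{P_i}(f)=\mu_i\big(1-J_l-\hat f(s)\big)+\big(\tfrac12-\mu_i\big)J_{1-l},\qquad\mathcal E_Q(f)=\varepsilon\big(1-J-\hat f(s)\big).$$

For $g\ne s$, the values are:

| Hypothesis | $\mathcal E_{P_i}$ | $\mathcal E_Q$ |
|---|---|---|
| $h_{s,\bot}$ or $h_{g,l}$ | $0$ | $0$ |
| $h_{g,\bot}$ | $\mu_i$ | $\varepsilon$ |
| $h_{g,1-l}$ | $1/2$ | $0$ |

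In the last two rows, the $P_i$-mass of the disagreement with $h_{g,l}$ equals the source excess risk. So the RBCC holds with exponent $1$, and hence with every exponent. The table also gives RCS and the transfer exponents, with $C=1$.

**Analysis of the Learner.** If $J\ge1$, then source $1$ or source $2$ has excess risk at least $\frac12-2\mu_i\ge\frac14$. Thus $W(1/32)$ implies $J=0$, and then $\hat f(s)>1/2$.

Run the learner with the same sample and coins, but answer its calls using $\bar{\mathcal H}$. Let $S$ contain the indices $g$ of all answers, together with all $g$ at which the output has Fourier coefficient above $1/2$. Parseval's identity gives $|S|\le T+3$. If no answer has index $s$, this run coincides with the run on $\mathcal H_s$. Hence $W(1/32)$ implies $s\in S$.

Choose $s$ uniformly, and let $\mathbb P_0$ use fair labels on the cube. Under $\mathbb P_0$, the set $S$ is independent of $s$, so

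$$\mathbb P_0(s\in S)\le(T+3)2^{-k}\le16\cdot2^{-d/2}.$$

By (1), $\mathbb E_0\Lambda^2=\prod_i(1+8\mu_i^2)^{n_i}\le e^{d/8}$. Lemma A.1 gives

$$\mathbb P(s\in S)\le4\cdot2^{-d/4}e^{d/16}\le4e^{-d/10}.$$

Some fixed $s$ satisfies the same bound. $\square$

## A.2. Proof of Theorem 4.4

Call $s$ a *solution* of a CNF formula $\varphi(g,u)$ if $\varphi(s,\cdot)$ is unsatisfiable. Let $\mathcal U_k$ contain the formulas with $g,u\in\{0,1\}^k$ and $k$ clauses that have exactly one solution, this solution being nonzero. Clauses may repeat, and $|\mathcal U_k|\le2^{4k^2}$.

**Lemma A.2.** *Suppose that, for all large $k$, a polynomial-size circuit with SAT gates finds the solution of every $\varphi\in\mathcal U_k$. Then $\Sigma_2^p\subseteq\mathrm P^{\rm NP}/\mathrm{poly}$ and $\mathrm{PH}=\Sigma_3^p$.*

*Proof.* Deciding whether a CNF $\psi(g,u)$ has a solution is $\Sigma_2^p$-complete (Stockmeyer, 1976). By Valiant & Vazirani (1986), an efficiently samplable random affine system over $\mathbb F_2$ isolates one member of any fixed nonempty subset of $\{0,1\}^{|g|}$ with probability $\Omega(1/|g|)$.

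Convert "$\psi(g,u)$ holds or $g$ violates the system" into a CNF, appending the auxiliary variables to $u$. Its solutions are the solutions of $\psi$ that satisfy the system.

To pad it, add a new $u$-variable $y$ to every clause. Add new $g$-variables $g'_1,\dots,g'_j$, with $j\ge1$, and the clause $\neg y\vee\neg g'_1\vee\dots\vee\neg g'_j$. This appends $j$ ones to each solution. Unused $u$-variables and repeated clauses then make all three counts equal to any sufficiently large $k$.

If $\psi$ has a solution, we obtain a member of $\mathcal U_k$ with inverse-polynomial probability. One SAT query checks the circuit's answer, so the error is one-sided. Repeating and fixing the random bits (Adleman, 1978) proves the inclusion. The collapse is the theorem of Karp & Lipton (1980) relative to SAT. $\square$

**Lemma A.3** (Goldreich & Levin, 1989). *Given $\gamma>0$ and query access to a randomized map $G:\{0,1\}^k\to\{-1,+1\}$, an algorithm running in time $\mathrm{poly}(k,1/\gamma)$ outputs a list with the following property. Each $s$ with $|\mathbb E[G(z)\chi_s(z)]|\ge\gamma$, for uniform $z$, is in the list with probability at least $1/2$.*

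**Parameters.** Let $k\ge64$ and set

$$N=48k^2,\quad Z=kN^2,\quad M=12kZ,\quad\tau=k^{-2/(1-\bar\beta)},\quad\kappa=\frac{\tau}{100kZ}.$$

Take $d=k^r$, with a constant integer $r$ so large that $d\ge Z$ and $d^{-\zeta}\le\kappa/(8M)$. Put

$$m=\Big\lfloor\frac d{2k+2}\Big\rfloor\ge\frac d{8k},\qquad\varepsilon=\frac{\kappa\,\varepsilon_{\rm pool}}M,\qquad\mu_i=(M\varepsilon)^{\rho_i}\le\kappa.$$

We use $m$ disjoint blocks of $2k+2$ coordinates. Steps 1–3 describe one block, for a formula $\varphi\in\mathcal U_k$ with solution $s$.

**Step 1: The Points.** Write the weights of the block as $\mathbf w=(w_0,g,u,p)\in\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R$, and identify an input point with a linear form in $\mathbf w$. The *test* $L\le0$ is the labeled example $(L,-1)$, and the test $w_0>0$ is $(w_0,+1)$. A halfspace errs on a test exactly when its inequality fails. Whenever $w_0>0$, we rescale so that $w_0=1$.

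- The special points are $a_0=2p-w_0$ and $a_1=-2p-w_0$. If $w_0=1$, then $J\le1$, and $J=1$ means $|p|>1/2$.
- The four *Boolean tests* of a coordinate $v$ are $\pm v\le0$ and $\pm(v-w_0)\le0$. If $w_0=1$, one of them fails when $v\in\{0,1\}$, and two fail otherwise.
- Let $L_j$ be the sum of the literals of clause $j$, where the negation of $v$ is $w_0-v$. Let $L_0=w_0$. The *clause tests* are $\pm p-L_j\le0$ for $0\le j\le k$. For $w_0=1$ and Boolean $g,u$, they all pass exactly when $|p|\le\mathbb 1[\varphi(g,u)]$.

Call $\mathbf w$ *regular* if $w_0=1$, both $g$ and $u$ are Boolean, and all clause tests pass.

The periodic signal is carried by the points

$$x_{\omega,t}=N\langle\omega,g\rangle-tw_0,\qquad\omega\in\{0,\dots,N-1\}^k,\quad t\in\{0,\dots,Z-1\}.$$

Let $\Delta_t=\cos(\pi(t+1)/N)-\cos(\pi t/N)$, so $|\Delta_t|\le1$. For $\theta\in[0,1]$, the distribution $\Pi_s^\theta$ draws $(\omega,t)$ uniformly and gives $x_{\omega,t}$ a label of mean $\theta\Delta_t\chi_s(\omega)$. Any classifier $f$ has risk $\frac12-\theta B_s(f)/Z$ under $\Pi_s^\theta$, where

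$$B_s(f)=\frac12\sum_{t}\Delta_t\,\mathbb E_\omega[\chi_s(\omega)f(x_{\omega,t})],\qquad|B_s(f)|\le\frac Z2.$$

**Lemma A.4.** *Let $w_0=1$ and $g\in[0,1]^k$. Then:*

1. *$B_s(h_{\mathbf w})\le1$.*
2. *If $g$ is Boolean, then $B_s(h_{\mathbf w})=\mathbb 1[g=s]$.*
3. *If $\|g-s\|_1>1/2$, then $B_s(h_{\mathbf w})\le1/(8k)$.*

*Proof.* We have $h_{\mathbf w}(x_{\omega,t})=+1$ exactly when $t<\lceil N\langle\omega,g\rangle\rceil$, and this ceiling lies in $[0,Z]$. Since $N$ is even and $s\ne0$, we have $\sum_t\Delta_t=0$ and $\mathbb E_\omega\chi_s(\omega)=0$. Telescoping gives

$$B_s(h_{\mathbf w})=\mathbb E_\omega\Big[\chi_s(\omega)\cos\frac{\pi\lceil N\langle\omega,g\rangle\rceil}N\Big].$$

This proves the first claim. For Boolean $g$ the cosine is $\chi_g(\omega)$, which proves the second.

For the third, removing the ceiling changes the expression by at most $\pi/N$ and leaves $\mathbb E_\omega\cos(\pi\langle\omega,g-s\rangle)$. Let $v=\|g-s\|_\infty\in(\frac1{2k},1]$. Summing a geometric series in a coordinate that attains $v$ bounds this expectation by $1/(N\sin(\pi v/2))\le1/(Nv)$. Thus $B_s(h_{\mathbf w})\le(2k+\pi)/N\le1/(8k)$. $\square$

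**Step 2: The Sources.** Write $\mu=\mu_i$. On the block, source $i$ is the following mixture.

| Component | Mass |
|---|---|
| $(a_{1-l},-1)$ | $1/2$ |
| $(a_l,+1)$ | $\mu$ |
| Boolean tests of $u$, and clause tests | $2\mu$ each |
| Boolean tests of $g$ | $\tau$ each |
| The test $w_0>0$ | $3k\tau$ |
| $\Pi_s^{\theta_i}$, where $\theta_i=Z\mu/\tau\le1$ | $\tau$ |
| $(\mathbf 0,-1)$ | the remainder |

Rows 2–3 have total mass at most $17k\mu$. Rows 2–6 have total mass at most $9k\tau<1/2$. Let $R^*=k\tau+2k\mu+\tau/2\le2k\tau$.

*Case 1: $w_0=1$ and $g$ is Boolean.* Let $v$ be the number of non-Boolean coordinates of $u$ plus the number of failed clause tests. By Lemma A.4,

$$R_{P_i}(h_{\mathbf w})-R^*=\tfrac12J_{1-l}+\mu\big(1-J_l-\mathbb 1[g=s]\big)+2\mu v.$$

A regular vector with $g=s$ has $p=0$. So the right side is zero if $\mathbf w$ is regular and either $g=s$ or $J_l=1$. For all other vectors in this case, it is at least $\frac12J_{1-l}+\mu$.

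*Case 2: $w_0\le0$, or $w_0=1$ and $g$ is not Boolean.* If $w_0\le0$, the risk is at least $\frac12J_{1-l}+3k\tau$. Otherwise an extra Boolean test of $g$ fails, so the risk is at least $R^*+\frac12J_{1-l}+\tau-\mu Z/2$. In both situations,

$$R_{P_i}(h_{\mathbf w})-R^*\ge\tfrac12J_{1-l}+\tau/2.$$

The minimum risk is therefore $R^*$. It is attained by $\mathbf w^*=(1,s,\mathbf 0,0)$. For each Boolean $g\ne s$, it is also attained by $(1,g,u,(-1)^l)$, where $u$ satisfies $\varphi(g,\cdot)$.

We verify the RBCC with exponent $\bar\beta$ and constant $2$, which implies it for $\beta_i\le\bar\beta$. Consider a halfspace that is not a minimizer, and recall that $\mu^{1-\bar\beta}\le\tau^{1-\bar\beta}=k^{-2}$.

- If $J_{1-l}=1$, its excess risk is at least $1/2$, which suffices.
- If $J_{1-l}=0$ in Case 1, a minimizer with the same $(w_0,g)$ disagrees with it only on rows 2–3. The disagreement has mass at most $17k\mu\le\mu^{\bar\beta}$, and the excess risk is at least $\mu$.
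- If $J_{1-l}=0$ in Case 2, its disagreement with $h_{\mathbf w^*}$ has mass at most $9k\tau\le(\tau/2)^{\bar\beta}$, and the excess risk is at least $\tau/2$.

**Step 3: The Target.** Let $D_s=\sum_{j:s_j=0}g_j+\sum_{j:s_j=1}(w_0-g_j)$. The $2k+3$ *guard tests* are

$$w_0>0,\qquad-g_j\le0,\qquad g_j-w_0\le0,\qquad\pm p-D_s\le0.$$

After rescaling, they say that $g\in[0,1]^k$ and $|p|\le\|g-s\|_1$. Every regular vector passes them. On the block, the target is:

| Component | Mass |
|---|---|
| $(a_0,+1)$ and $(a_1,+1)$ | $\varepsilon$ each |
| Boolean tests of $g$ | $\varepsilon/(8k)$ each |
| $\Pi_s^1$ | $\varepsilon Z$ |
| Guard tests | $2\varepsilon Z$ each |
| $(\mathbf 0,-1)$ | the remainder |

The first four rows have mass at most $M\varepsilon<1$, so every halfspace has risk at most $M\varepsilon$. Let $R_Q^*=\varepsilon(Z/2+9/8)$. Failing a guard test costs more than $R_Q^*$. If all guard tests pass and $g$ has $\nu$ non-Boolean coordinates, then

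$$R_Q(h_{\mathbf w})-R_Q^*=\varepsilon\Big(1-J-B_s(h_{\mathbf w})+\frac\nu{8k}\Big).$$

This is nonnegative. For $J=0$, use the first claim of Lemma A.4. For $J=1$ we have $\|g-s\|_1>1/2$, and we use the second claim if $\nu=0$ and the third if $\nu\ge1$.

The expression vanishes for regular vectors with $g=s$ or $J=1$. So $R_Q^*$ is the minimum risk, and $\mathbf w^*$ is a shared minimizer.

If $\rho_i<\infty$, then $\mu_i>0$, and by Step 2 every minimizer for source $i$ is a regular vector of this kind. Every other halfspace has source excess risk at least $\mu_i$ and target excess risk at most $M\varepsilon=\mu_i^{1/\rho_i}$. This proves the transfer condition, which is vacuous when $\rho_i=\infty$.

**Step 4: Combining the Blocks.** Given $\varphi_1,\dots,\varphi_m\in\mathcal U_k$ with solutions $s_1,\dots,s_m$, each domain chooses a block $b$ uniformly. It draws from the distribution built from $\varphi_b$ and sets all other coordinates to zero.

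The weights of different blocks can be chosen independently. Hence excess risks and distances to the set of minimizers are averages over the blocks. By concavity of $t^{\beta_i}$ and $t^{1/\rho_i}$, the tuple belongs to $\mathcal P(\mathcal L_d;\boldsymbol\rho,\boldsymbol\beta,2)$. All input coordinates are integers of magnitude at most $Z\le d$.

**Step 5: Success Reveals Solutions.** Let $f$ be any classifier satisfying $W(d^{-\zeta})$, and let $f_b$ be its restriction to block $b$. Dropping nonnegative terms from the risks shows that, on each block,

$$\mathcal E_{P_i}(f_b)\ge\tfrac12J_{1-l}-2k\tau,\qquad\mathcal E_Q(f_b)\ge\varepsilon\big(\tfrac78-J-B_{s_b}(f_b)\big).$$

Since $2k\tau\le1/32$, sources $1$ and $2$ force the average of $J$ over the blocks to be at most $1/4$. Since $\mathcal E_Q(f)\le\varepsilon/8$, the average of $B_{s_b}(f_b)$ is at least $1/2$.

As $B_{s_b}\le Z/2$, at least a $1/(2Z)$ fraction of the blocks have $B_{s_b}(f_b)\ge1/4$. Each such block satisfies

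$$\max_t\big|\mathbb E_\omega[\chi_{s_b}(\omega)f_b(x_{\omega,t})]\big|\ge\frac1{2Z}.\tag{2}$$

**Step 6: The Reduction.** Let $\mathcal D$ be any distribution on $\mathcal U_k$. Draw $\varphi_1,\dots,\varphi_m$ independently from $\mathcal D$, draw the samples, and run the learner. For an independent uniform $b\in[m]$, event (2) has probability at least $1/(2dZ)$.

Let $\mathbb P_0$ be the same experiment with $\Pi_{s_b}^{\theta_i}$ replaced by $\Pi_{s_b}^0$ in block $b$ of every source. By Lemma A.1 and (1),

$$\mathbb E_0\Lambda^2\le\exp\Big(\sum_i\frac{n_i\tau\theta_i^2}m\Big)\le\exp\Big(\frac{Z^2\kappa^2d}{\tau m}\Big)\le\exp\Big(\frac{8\tau}{10^4k}\Big)\le2.$$

Thus (2) has probability at least $1/(8d^2Z^2)$ under $\mathbb P_0$.

Under $\mathbb P_0$, the examples in block $b$ depend on $\varphi_b$ only through the clause tests, whose masses do not depend on the formula. Let a string $\Gamma$ record $b$ and all the samples, except that each clause test in block $b$ is recorded only by its index and sign. Include in $\Gamma$ all further random choices of the procedure below. Then $\Gamma$ has polynomial length and is **independent of $\varphi_b$**.

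Given $(\Gamma,\varphi_b)$, do the following in polynomial time with a SAT oracle.

1. Fill in the clause tests and run the learner.
2. For each $t$, apply Lemma A.3 with $\gamma=1/(2Z)$ to $G(z)=f_b(x_{z+2\xi,t})$, where $\xi$ is uniform on $\{0,\dots,N/2-1\}^k$.
3. Check each listed candidate with a SAT query, and output it if it is a solution.

For uniform $z$, the vector $z+2\xi$ is distributed as $\omega$, and $\chi_s(z+2\xi)=\chi_s(z)$. By (2), the procedure finds $s_b$ with probability at least $\alpha=1/(16d^2Z^2)$. By independence, some fixed $\Gamma$ solves a set of formulas of $\mathcal D$-mass at least $\alpha$.

The procedure itself does not depend on $\mathcal D$. Apply the last conclusion repeatedly, with $\mathcal D$ uniform on the formulas not yet solved. After $O(k^2/\alpha)$ rounds, none remain. Hardwiring the resulting strings gives a polynomial-size circuit with SAT gates that solves all of $\mathcal U_k$. Lemma A.2 completes the proof. $\square$

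For the claim about $\beta_i=1$ in Remark 4.5, take $\tau=k^{-2}$. In all three cases at the end of Step 2, the disagreement is at most $18k\le d^\zeta$ times the excess risk.

## A.3. Proof of Theorem 4.6

**Construction of the Class.** A block consists of three points $x_0,x_1,x_2$ and the disjoint planes $\mathbb F_q^2$ for $q=2,4,8,\dots$. Let $\eta\in\{-1,+1\}$, and let $\ell$ be empty or a non-vertical line in one of the planes. Define $h=h_{\eta,\ell}$ as follows:

- On the planes, $h=-\eta$ on $\ell$ and $h=\eta$ elsewhere.
- $h(x_1)=+1$ if $\ell=\emptyset$, and $h(x_1)=-1$ otherwise.
- $h(x_2)=\eta$ and $h(x_0)=\eta\,h(x_1)$.

The sets $\ell$ have VC dimension at most $2$. Together with their complements, they have VC dimension at most $5$. So the block class has VC dimension at most $8$. Let $\mathcal H$ be the product of $m=\lfloor d/8\rfloor\ge d/16$ copies on disjoint blocks, with one extra point that every hypothesis labels $+1$.

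**Construction of the Distributions.** Put

$$\kappa=\beta_0/200,\qquad\varepsilon=\kappa\min\{\varepsilon_{\rm best},\varepsilon_{\rm pool}\},\qquad\mu_i=\varepsilon^{\rho_i}.$$

A source with $\rho_i=\infty$ receives a fixed marginal and fair labels. It satisfies all the conditions and carries no information, so we omit it.

For the other sources, let $q_i$ be the largest power of two not exceeding $\max\{2,\mu_i^{-\beta_i}/8\}$. Then $q_i>\mu_i^{-\beta_i}/16$ and $8q_i\mu_i\le1$.

Independently for each block, choose a uniform sign $\sigma$. Independently for each block and source, choose $\ell_i$ uniformly among the $q_i^2$ non-vertical lines of $\mathbb F_{q_i}^2$. Each domain picks a block uniformly. Within it, source $i$ puts:

- mass $\mu_i$ on $(x_1,+1)$;
- mass $1/4$ uniformly on $\mathbb F_{q_i}^2$, with label mean $8q_i\mu_i\sigma$ on $\ell_i$ and zero elsewhere;
- mass $\frac34-\mu_i$ on $x_2$, with label mean $-\sigma\mu_i/(\frac34-\mu_i)$.

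The target puts mass $\varepsilon$ on $(x_0,\sigma)$ and the rest on the extra point with label $+1$.

**Verification of the Conditions.** On a block of source $i$,

$$\mathbb E[Yh_{\eta,\ell}(X)]=\mu_i\Big(h_{\eta,\ell}(x_1)+\sigma\eta\Big(1-\frac{4|\ell\cap\ell_i|}{q_i}\Big)\Big).$$

This equals $2\mu_i$ for $h_{\sigma,\emptyset}$ and $h_{-\sigma,\ell_i}$. It is at most zero for all other hypotheses, since distinct lines share at most one point. These others therefore have excess risk at least $\mu_i$.

Both minimizers predict $\sigma$ at $x_0$, and $h_{\sigma,\emptyset}$ is shared by all sources. This gives RCS and the transfer exponents. Every hypothesis disagrees with the minimizer having the same $\eta$ on mass at most $\mu_i+1/(2q_i)\le9\mu_i^{\beta_i}$, which gives the RBCC. All three conditions pass to the product as in Step 4 above.

**Bounding the Information.** Let $t_i=n_i\mu_i^2/m$. By (1), $\sum_it_i\le16\kappa^2\le4\cdot10^{-4}$. We claim that

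$$16q_it_i\le\ln q_i.\tag{3}$$

For $q_i=2$ this is immediate. For $q_i\ge4$, we have $\beta_i\ge\beta_0$ and $8q_i\le\mu_i^{-\beta_i}\le q_i^3$. The definition of $\varepsilon$ gives $\mu_i^{2-\beta_i}\le\kappa A_i$ and $\mu_i\le\kappa\min\{1,\sqrt{d/n_i}\}$. Therefore

$$16q_it_i\le\frac{2n_i\mu_i^{2-\beta_i}}m\le32\kappa\,\mathrm{Log}\frac{n_i}d\le\frac{\beta_i}3\ln\frac1{\mu_i}\le\ln q_i.$$

Fix a block, and condition on all signs and lines of the other blocks. Let $\mathbb P_\sigma$ be the law of the data, averaged over this block's lines. Let $\mathbb P_0$ use fair labels on this block's planes and on its point $x_2$.

Let $\ell,\ell'$ be independent copies of $\ell_i$. By Lemma A.1 and (3), the likelihood ratio of source $i$ has second moment at most

$$\mathbb E\,e^{t_i(2+16|\ell\cap\ell'|)}\le e^{18t_i}\Big(1+\frac{e^{16q_it_i}-1}{q_i^2}\Big)\le e^{18t_i}(1+16t_i)\le e^{34t_i},$$

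where we used $e^x-1\le xe^x$. The sources are independent, so

$$\mathrm{TV}(\mathbb P_\sigma,\mathbb P_0)\le\tfrac12\sqrt{e^{0.0136}-1}<0.06.$$

Hence $\mathrm{TV}(\mathbb P_{+1},\mathbb P_{-1})<0.12$, and any learner mislabels this block's $x_0$ with probability at least $0.44$.

Let $U\in[0,1]$ be the fraction of blocks in which $x_0$ is mislabeled. Then $\mathbb P(U\ge1/4)\ge(0.44-0.25)/0.75>1/4$, and $\mathcal E_Q(f)\ge\varepsilon U$. Fixing suitable signs and lines proves the theorem. $\square$

# B. Proofs of the Upper Bounds

**Lemma B.1** (Relative VC Bounds; Hanneke & Kpotufe, 2019, and Lemma B.1 of Zou et al., 2026). *There is a universal $c_0$ with the following property. For $n$ independent examples from $P$, let $A=(d\,\mathrm{Log}(n/d)+\ln(1/\delta))/n$. With probability at least $1-\delta$, all $h,h'\in\mathcal H$ satisfy*

$$R_P(h)-R_P(h')\le\hat R(h)-\hat R(h')+c_0\sqrt{\hat P(h\ne h')A}+c_0A$$

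*and $\hat P(h\ne h')\le2P(h\ne h')+c_0A$.*

**Lemma B.2.** *For fixed weights $\lambda_i\ge0$, with probability at least $1-\delta$,*

$$\sup_{h\in\mathcal H}\Big|\sum_i\lambda_in_i\big(\hat R_i(h)-R_{P_i}(h)\big)\Big|\le c_1L_\delta\sqrt{d\sum_in_i\lambda_i^2}.$$

*Proof.* Let $V=\sum_in_i\lambda_i^2$, which we may assume positive. Symmetrize and condition on the data. The resulting Rademacher process is sub-Gaussian for $\sqrt V$ times the $L_2$ metric of the probability measure that gives each example of source $i$ mass $\lambda_i^2/V$. Under any probability measure, the loss class has $L_2$ covering number at most $(c/t)^{2d}$ at scale $t\in(0,1]$ (Haussler, 1995). Dudley's integral then bounds the expected supremum by $c\sqrt{dV}$. The bounded differences inequality adds at most $\sqrt{V\ln(1/\delta)/2}$. $\square$

*Proof of Theorem 5.1.* Comparing $\hat h$ with $h^*\in\mathcal V$ on the event of Lemma B.2 gives

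$$\sum_i\lambda_in_i\mathcal E_{P_i}(\hat h)\le2c_1L_\delta\sqrt{d\sum_in_i\lambda_i^2}.\tag{4}$$

Every term on the left is nonnegative, so the source bounds in the second claim follow.

The target bounds are trivial if $\varepsilon_{\rm pool}=1$. Otherwise let $\mu_i=\varepsilon_{\rm pool}^{\rho_i}$, so that $\sum_in_i\mu_i^2=d$. Suppose that $\mathcal E_Q(\hat h)=tC\varepsilon_{\rm pool}$ with $t\ge1$. The transfer condition gives $\mathcal E_{P_i}(\hat h)\ge t\mu_i$ for all $i$.

With $\lambda_i=\mu_i$, inequality (4) yields $t\le2c_1L_\delta$. With $\lambda_i=n_i^{-1/2}$, we have $\sum_i\sqrt{n_i}\mu_i\ge\sqrt d$, and (4) yields $t\le2c_1L_\delta\sqrt K$. $\square$

*Proof of Theorem 5.3.* Apply Lemma B.1 to every source with confidence parameter $\delta/K$. For any $h'$, we have $R_{P_i}(h')-R_{P_i}(h^*)\ge0$. The first inequality of the lemma, applied to the pair $(h',h^*)$, therefore shows that $h^*\in\mathcal V$.

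Now let $h\in\mathcal V$ and $h'\in\mathcal H_{P_i}$. The lemma and the definition of $\mathcal V$ give

$$\mathcal E_{P_i}(h)\le2c_0\sqrt{\big(2P_i(h\ne h')+c_0\tilde A_i\big)\tilde A_i}+2c_0\tilde A_i.$$

Taking the infimum over $h'$ and using the RBCC, we obtain

$$\mathcal E_{P_i}(h)\le c\sqrt{C\,\mathcal E_{P_i}(h)^{\beta_i}\tilde A_i}+c\tilde A_i.$$

Hence $\mathcal E_{P_i}(h)\le\max\{(4c^2C\tilde A_i)^{1/(2-\beta_i)},\,2c\tilde A_i\}$. This proves the source bound when $\tilde A_i\le1$, and the bound is trivial otherwise. The target bound follows from the transfer condition.

For $\mathcal L_d$, both the constraints and the objective depend only on predictions at the sample points. Each realizable prediction pattern solves a linear system with constraints $\langle\mathbf w,\mathbf x\rangle\ge1$ or $\langle\mathbf w,\mathbf x\rangle\le0$. It is therefore realized by weights of polynomial bit length. Round $\tilde A_i$ and $\lambda_i$ upward to rationals within a factor of two, which affects only constants. Membership in $\mathcal V$ is then a coNP predicate. Binary search on the objective, followed by a search on the bits of $\mathbf w$, finds the output with a $\Sigma_2^p$ oracle. $\square$

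*Proof of Corollary 5.4.* Theorem 4.6 gives the lower bound. Theorem 5.1 attains $O(\varepsilon_{\rm pool})$. Theorem 5.3, applied to the best source alone, attains $O(\varepsilon_{\rm best})$. A learner that knows the parameters uses the better of the two. $\square$

*Proof of Corollary 5.5.* Here $\varepsilon_{\rm pool}=(d/n)^{1/(2\rho)}$, so the upper bounds follow from Theorems 5.1 and 5.3. The search in the proof of Theorem 5.3 needs only an NP oracle when $\mathcal V=\mathcal L_d$.

Suppose that an NP-learner achieves $d^{-\zeta}\varepsilon_{\rm pool}$ with probability $3/4$ throughout $\mathcal G_d$. Replacing the target by $P_1$ or by $P_2$ keeps a tuple in $\mathcal G_d$ and does not change the data. By a union bound, with probability at least $1/4$ the guarantee holds for all three targets at once. For large $d$ this implies $W(d^{-\zeta})$, and Theorem 4.4 applies. $\square$

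# C. Discussions about the Proof Techniques

## C.1. The Lower Bounds

Several ingredients are borrowed. Hiding a hypothesis from an optimization oracle is a familiar argument, used recently by Dughmi & Pour (2026). Blanc et al. (2025) obtain worst-case hardness for improper learners by encoding a witness in the labels and exploiting a bound on the sample size. Periodic labels along a hidden direction appear in lattice-based hardness proofs for halfspaces, such as Tiegel (2023). Theorem 4.6 uses Assouad's method and a second-moment bound for mixtures (see Tsybakov, 2009).

The new ingredient is the use of repairs. The same repair makes the RBCC hold, certifies that a decoy is suboptimal, and is unusable because it harms another source. Identifying repairs with satisfying assignments produces the second quantifier.

Improper learners require one further step. Every halfspace fails some Boolean tests, so an improper learner could gain on the target simply by fitting those tests. The third claim of Lemma A.4 lets us give them so little target mass that this gain is at most $\varepsilon/8$.

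## C.2. The Upper Bounds

The upper bounds use standard concentration tools. Selection by variance-sensitive pairwise comparisons is well established (see Catoni, 2007), and the treatment of several minimizers is in the spirit of Koltchinskii (2006). Algorithm 2 differs from the confidence sets of Zou et al. (2026) and Hanneke & Xu (2026) in testing a hypothesis against every competitor. Theorem 4.4 shows that the cost of this quantifier cannot be avoided unless the polynomial hierarchy collapses.
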